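# Graph Clustering with Surprise: Sharp Thresholds for Recovering Planted Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality measure *surprise* owes its reputation to benchmarks in which heuristics find a planted clustering. We determine when the exact optimum finds it, in the planted partition model with diverging degrees and any number of clusters of asymptotically equal size. The optimum keeps almost all planted pairs together if the negative logarithm of the planted surprise exceeds $n\ln n$, and almost none if it falls short. We also obtain a sharp resolution limit and the sharp threshold for exact recovery. For clusters of size between $\omega(\ln n)$ and $n^{o(1)}$, surprise attains the information-theoretic limit without knowing any parameter of the model. For large clusters, it can fail completely on instances that are solvable in polynomial time.

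## 1 Introduction

A quality measure for *graph clustering* is useful only if its optimum reflects the groups that are really present. The standard test is the *planted partition model*, in which vertices in the same hidden group are linked with a higher probability than other pairs.

The measure *surprise* [6] has no parameters and does not prescribe the number of clusters. Aldecoa and Marín [4,5] report that it identifies planted groups very accurately and largely avoids the *resolution limit* of modularity [12]. Fleck, Kappes and Wagner [11] pointed out that this evidence concerns heuristics, so it leaves the behavior of the measure itself open. They proved that optimizing surprise is $\mathcal{NP}$-hard and computed the optima of five small graphs, finding many small clusters and singletons.

The closest work on this question is by Traag, Aldecoa and Delvenne [19]. Using an asymptotic form of surprise, they compare the planted clustering with a perfect matching, which scores about $\frac12 n\ln n$ in a sparse graph, and they expect better competitors to exist. They also compare two clusterings of a ring of cliques and find that cliques are merged only in exponentially large graphs. Such comparisons can show failure, but not success. To our knowledge, no recovery guarantee for surprise in the planted partition model was known.

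More is known about other methods. For a fixed number of clusters, likelihood-based measures are consistent at sufficiently large degrees [7], and the threshold for exact recovery is known [1,2]. Chen and Xu [10] treat a growing number of clusters up to constant factors, with known parameters. Gösgens and Dreveton [14] recover small clusters without parameters when edges between clusters are very rare. Hajek, Wu and Xu [15] give sharp limits for a single hidden cluster.

In this work, we identify four ways in which optimal clusterings miss the planted one, and find the threshold for each. Planted clusters may be *shattered*. This happens when their score is below $n\ln n$, twice the value suggested by matchings (Sect. 3). They may be *merged*. In sparse graphs with sparse clusters, this happens when they have fewer than $\log_4 n$ edges each (Sect. 4). Finally, it may pay to make a vertex a *singleton*, or to *move* it to another cluster. We show that nothing else prevents exact recovery, and deduce that no method has a better threshold than surprise when the clusters are small (Sect. 5).

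**Notation.** A clustering $\zeta$ of a simple graph $G=(V,E)$ is a partition of $V$. As in [11], we put $n=|V|$, $m=|E|$ and $p=\binom n2$. For a set $X$ of vertex pairs, $m(X)$ is the number of edges in $X$ and $d(X)=m(X)/|X|$ is its density. We write $Z$ for the set of intracluster pairs of $\zeta$, $\bar Z$ for its complement, $i_p=|Z|$ and $i_e=m(Z)$. The relation $f\asymp g$ means $f=\Theta(g)$, and *whp* means with probability tending to $1$. Error terms are uniform over the clusterings under consideration.

## 2 Definitions and Basic Properties

The surprise of a clustering is
$$S(\zeta)=\sum_{i\ge i_e}\frac{\binom{i_p}{i}\binom{p-i_p}{m-i}}{\binom pm}.$$
This is the probability that a uniformly random graph with $m$ edges has at least $i_e$ edges in $Z$. A clustering is *optimal* if it minimizes $S$ among all clusterings.

**Planted Clusterings.** Let $\zeta_0=\{V_1,\dots,V_k\}$ with $k\ge2$, and put $s=n/k$. Let $P$ be the set of intracluster pairs of $\zeta_0$ and $Q$ the set of all other pairs. Independently, each pair in $P$ is an edge with probability $a$, and each pair in $Q$ with probability $b$. All parameters may depend on $n$. We assume throughout that, for a constant $c>0$,
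$$\max_j\bigl||V_j|/s-1\bigr|\to0,\qquad b\le a\le 1-c,\qquad as\to\infty,\qquad bn\to\infty. \tag{1}$$
Thus $|P|\sim ns/2$ and $|Q|\sim n(n-s)/2$. The case $a=b$ is allowed only in Sect. 3.

Let $D(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, and
$$\Lambda(x,y)=\ln\frac{x(1-y)}{y(1-x)},\qquad \gamma(x,y)=\frac1{\Lambda(x,y)}\ln\frac{1-y}{1-x}.$$
We abbreviate $\Lambda=\Lambda(a,b)$ and $\gamma=\gamma(a,b)$, so that $D(x\|b)-D(x\|a)=\Lambda(x-\gamma)$. With the expected density $\rho=(a|P|+b|Q|)/p$, define
$$\Sigma=|P|\,D(a\|\rho)+|Q|\,D(b\|\rho)=\min_z\bigl(|P|\,D(a\|z)+|Q|\,D(b\|z)\bigr).$$
The four kinds of failure are governed by the following numbers. In each case the critical value is $1$.
$$\begin{aligned}
\sigma&=\frac{\Sigma}{n\ln n}&&\text{(shattering)}\\
\tau&=\frac{s^2}{\ln n}\int_1^2-\ln(1-a/z)\,dz&&\text{(merging)}\\
\chi&=\frac{sD(\gamma\|a)}{\ln n}&&\text{(singletons)}\\
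\mu&=\frac1{\ln n}\min_{b\le x\le a}\Bigl(sD(x\|a)+\max\{0,\,sD(x\|b)-\ln k\}\Bigr)&&\text{(moves)}
\end{aligned}$$
Here $D(\gamma\|a)$ is the Chernoff information, which also appears in [15], and $\mu$ has the form of a random coding exponent [13].

**Basic Properties.** We have $\Lambda(x,y)=\int_y^x\frac{dz}{z(1-z)}$ and $D(x\|y)=\int_y^x\frac{x-z}{z(1-z)}\,dz$. Moreover, $\gamma(x,y)$ is the mean of $[y,x]$ under the weight $\frac1{z(1-z)}$. We use the elementary bounds
$$D(x\|y)\ge\frac{(x-y)^2}{2\max\{x,y\}},\qquad D(x\|y)\ge x\ln\frac{x}{ey}. \tag{2}$$
For $y<x\le1-c$ and $\lambda=\Lambda(x,y)\asymp\ln(x/y)$, the integrals also give
$$D(x\|y)\asymp x\min\{\lambda,\lambda^2\},\qquad D(y\|x)\asymp (x-y)^2/x=\Omega(y\lambda^2). \tag{3}$$

To prove that something holds whp, it suffices to find in every subsequence a further subsequence along which it does. We may therefore assume either a *bounded ratio*, $a/b=O(1)$, or an *unbounded ratio*, $a/b\to\infty$. Put $\kappa=s(a-b)^2/a$. For a bounded ratio,
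$$\Lambda\asymp\frac{a-b}a,\qquad a-\gamma\asymp\gamma-b\asymp a-b,\qquad s\Lambda(a-b)\asymp sD(a\|b)\asymp sD(\gamma\|a)\asymp\kappa. \tag{4}$$
For an unbounded ratio, $\Lambda=\ln(a/b)+O(1)$, $\gamma=o(a)$ and $\kappa\sim as$. Taking $z=b$ in the definition of $\Sigma$ gives
$$\Sigma\le|P|\,D(a\|b)\le a|P|\Lambda. \tag{5}$$
In both cases, $\sigma\ge1/2$ therefore implies $\kappa\to\infty$.

**Likelihood View.** Let $h(N,x)=\max_z\bigl(x\ln z+(N-x)\ln(1-z)\bigr)$ and $h(X)=h(|X|,m(X))$. For disjoint sets of pairs, define
$$J(X,Y)=h(X)+h(Y)-h(X\cup Y)=\min_z\bigl(|X|\,D(d(X)\|z)+|Y|\,D(d(Y)\|z)\bigr). \tag{6}$$
The minimum is attained at $z=d(X\cup Y)$, and empty sets contribute $0$. Let
$$F(N,x)=h(N,x)+h(p-N,m-x)-h(p,m),\qquad F(\zeta)=F(i_p,i_e)=J(Z,\bar Z).$$
We call $\zeta$ *assortative* if $i_e>mi_p/p$. The next lemma is a version of the approximation in [19] that holds at all densities.

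**Lemma 1.** *If $\zeta$ is assortative, then $-\ln S(\zeta)=F(\zeta)+O(\ln n)$. Otherwise, $-\ln S(\zeta)=O(\ln n)$.*

*Proof.* We have $e^{-h(N,x)}/(N+1)\le\binom Nx\le e^{-h(N,x)}$. So each nonzero summand of $S$ equals $e^{-F(i_p,i)}$ up to a factor $(p+1)^2$. The function $F(i_p,\cdot)$ is convex, nonnegative and zero at $mi_p/p$, so it increases beyond that point. This proves the first statement. Otherwise, let $i_e\ge1$. The mean of the hypergeometric distribution is at least $i_e$ and at most $i_e-1+mS(\zeta)$, so $S(\zeta)\ge1/m$. ∎

As a maximum of linear functions, $h$ is convex, and hence so is $F$. With $a'=x/N$ and $b'=(m-x)/(p-N)$,
$$\partial_xF=\Lambda(a',b'),\qquad \partial_NF=\ln(1-a')-\ln(1-b'). \tag{7}$$
Suppose that $0<d(\bar Z)<d(Z)<1$, and let $\Lambda_\zeta$ and $\gamma_\zeta$ be the values of $\Lambda(\cdot,\cdot)$ and $\gamma(\cdot,\cdot)$ at $(d(Z),d(\bar Z))$. Then every clustering $\xi$ with intracluster pairs $Y$ satisfies
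$$F(\xi)-F(\zeta)\ge\Lambda_\zeta\bigl(m(Y)-m(Z)-\gamma_\zeta(|Y|-|Z|)\bigr). \tag{8}$$
The right side is a difference of constant Potts objectives [20]. The link between such objectives and likelihood is well known [17].

## 3 Shattering

A vertex that leaves its planted cluster gives up its share $\Sigma/n$ of the score. In return, it can be placed so as to fit random edges, which is worth at most $\ln n$. The idea is to show that both effects are additive, so that either almost all vertices leave or almost none do.

The *cells* of $\zeta$ are $P\cap Z$, $P\setminus Z$, $Q\cap Z$ and $Q\setminus Z$. Its *parts* are the nonempty sets $C\cap V_j$ with $C\in\zeta$. For $U\subseteq V$, the cut $\partial U$ consists of the pairs with exactly one end in $U$. If $U$ is the union of a uniformly random set of clusters, each pair in $\bar Z$ lies in $\partial U$ with probability $1/2$, and no pair in $Z$ does. A sum over $\bar Z$ is thus twice an average of sums over cuts. We call this device, which is used for example in [9], *averaging over cuts*.

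**Lemma 2.** *Whp, for all clusterings, each cell $X\subseteq P$ has $m(X)=a|X|+O(n\sqrt{as})$, and each cell $X\subseteq Q$ has $m(X)=b|X|+O(n\sqrt{bn})$.*

*Proof.* Bernstein's inequality and a union bound over the $2^n$ sets $U$ give these estimates for all $P\cap\partial U$ and $Q\cap\partial U$. Averaging over cuts gives them for $P\setminus Z$ and $Q\setminus Z$, and in particular for $P$ and $Q$. The other two cells follow by subtraction. ∎

If $\kappa\to\infty$, the two errors are $o((a-b)|P|)$ and $o((a-b)|Q|)$. In that case $\zeta_0$ is assortative whp.

We measure how well $\zeta$ fits the noise by
$$K(\zeta)=\sum_{\text{cells }X\subseteq P}|X|\,D(d(X)\|a)+\sum_{\text{cells }X\subseteq Q}|X|\,D(d(X)\|b).$$
Splitting the set of all pairs first by $Z$ and then by $P$ yields the same cells as the opposite order. So (6) gives
$$\begin{aligned}F(\zeta)+J(P\cap Z,Q\cap Z)+J(P\setminus Z,Q\setminus Z)&=F(\zeta_0)+J(P\cap Z,P\setminus Z)+J(Q\cap Z,Q\setminus Z)\\&\le F(\zeta_0)+K(\zeta).\end{aligned} \tag{9}$$

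**Lemma 3.** *Fix at most $n^3$ families of clusterings. Whp, $K(\zeta)\le\ln|\mathcal A|+12\ln n$ for each of these families $\mathcal A$ and all $\zeta\in\mathcal A$.*

*Proof.* A binomial variable with parameters $N$ and $z$ equals $x$ with probability at most $e^{-ND(x/N\|z)}$. The four cells are independent, so $\mathbb E\,e^{K(\zeta)}\le(p+1)^4\le n^8$. Now apply Markov's inequality and a union bound. ∎

Put $M=\max\{\Sigma,n\ln n\}$.

**Lemma 4.** *Whp, $F(\zeta_0)=\Sigma+o(M)$, and for all clusterings and all cells $X\subseteq P$, $Y\subseteq Q$,*
$$J(X,Y)\ge\min\{|X|/|P|,\,|Y|/|Q|\}\cdot\Sigma-o(M).$$

*Proof.* Let $\lambda_1=\Lambda(a,\rho)$ and $\lambda_2=\Lambda(\rho,b)$. By (3), $\Sigma=\Omega(nas\min\{\lambda_1,\lambda_1^2\}+n^2b\lambda_2^2)$. Hence
$$n\sqrt{as}\,\lambda_1+n\sqrt{bn}\,\lambda_2=O\bigl(\sqrt{n\Sigma}+\Sigma/\sqrt{as}\bigr)=o(M).$$
The function $\Psi(x,y)=\min_z(|P|D(x\|z)+|Q|D(y\|z))$ is convex, because $D$ is jointly convex. It lies above its tangent at $(a,b)$, which is
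$$L(x,y)=\Sigma+|P|(x-a)\lambda_1-|Q|(y-b)\lambda_2.$$
Let $t$ be the minimum in the statement. We may assume $t>0$. Then $J(X,Y)\ge t\Psi(d(X),d(Y))\ge tL(d(X),d(Y))$. As $t|P|\le|X|$ and $t|Q|\le|Y|$, Lemma 2 shows that the last term is $t\Sigma+o(M)$.

The case $X=P$, $Y=Q$ bounds $F(\zeta_0)$ from below. Choosing $z=\rho$ in (6) gives $F(\zeta_0)\le L(d(P),d(Q))+K(\zeta_0)$, and $K(\zeta_0)=O(\ln n)$ by Lemma 3. ∎

There are at most $n^n$ clusterings. The next lemma shows that noise alone reaches the score this count suggests. Its proof is in App. A.

**Lemma 5.** *If $\sigma\le1$, then whp some clustering has $-\ln S\ge(1-o(1))\,n\ln n$.*

**Theorem 6.** *Whp, every optimal clustering $\zeta$ has the following properties.*

*(i) $-\ln S(\zeta)=(1+o(1))\max\{\Sigma,\,n\ln n\}$.*

*(ii) If $\limsup\sigma<1$, then $|P\cap Z|=o(|P|)$, and all but $o(n)$ vertices lie in clusters of size $n^{o(1)}$.*

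*(iii) If $\liminf\sigma>1$, then $|P\setminus Z|=o(|P|)$ and $|Q\cap Z|=o(|Q|)$. Moreover, $K(\zeta)$ and $J(P\cap Z,Q\cap Z)$ are $o(\Sigma)$.*

*Proof.* We have $-\ln S(\zeta)\ge(1-o(1))M$, by Lemma 5 if $\sigma\le1$ and by comparison with $\zeta_0$ otherwise. By Lemma 1, $\zeta$ is assortative and $F(\zeta)\ge(1-o(1))M$.

Fix a small $\delta>0$. Call a vertex *loose* if its part has fewer than $\delta s$ vertices and its cluster has fewer than $\delta n$. Let $tn$ be the number of loose vertices.

*Claim 1: $K(\zeta)\le(t+o(1))\,n\ln n$.*

*Proof of Claim 1:* We count the clusterings with $tn$ loose vertices. Label the clusters $1,2,\dots$ by decreasing size. For each $j$, list the at most $2/\delta$ labels of clusters that have at least $\delta s$ vertices in $V_j$. Given these lists and the set of loose vertices, every other vertex has at most $3/\delta$ possible labels. So the count is at most $n^{2k/\delta}\,2^n(3/\delta)^n\,n^{tn}$. This is $n^{(t+o(1))n}$, as $k=o(n)$. Now apply Lemma 3.

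*Claim 2: $|P\setminus Z|\ge(1-3\delta)t|P|$ and $|Q\setminus Z|\ge(1-3\delta)t|Q|$.*

*Proof of Claim 2:* A loose vertex lies in at least $(1-\delta-o(1))s$ pairs of $P\setminus Z$. Since $n-s\ge n/2$, it lies in at least $(1-2\delta-o(1))(n-s)$ pairs of $Q\setminus Z$. Each pair is counted at most twice.

By (9), Lemma 4 and the two claims,
$$F(\zeta)\le(1-t)\Sigma+K(\zeta)+4\delta M\le(1-t)\Sigma+t\,n\ln n+5\delta M. \tag{10}$$
As $\delta$ is arbitrary, this proves (i).

(ii): Here (10) forces $t\ge1-O(\delta)$, so $|P\cap Z|=O(\delta)|P|$ by Claim 2. The first inequality in (10) then gives $K(\zeta)\ge(1-O(\delta))n\ln n$. Letting $\delta\to0$, we get $|P\cap Z|=o(|P|)$ and $K(\zeta)\ge(1-o(1))n\ln n$. For fixed $\eta>0$, at most $n^{1-\eta}$ clusters have size $n^\eta$ or more. So at most $2^nn^{(1-\eta^2)n}$ clusterings have $\eta n$ or more vertices in such clusters. By Lemma 3, $\zeta$ is not one of them.

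(iii): Here (10) forces $t=O(\delta)$, so $K(\zeta)=o(\Sigma)$ by Claim 1. Both $J$-terms on the left of (9) are therefore $o(\Sigma)$. Let $\alpha=|P\cap Z|/|P|$ and $\beta=|Q\cap Z|/|Q|$. By Lemma 4, $\min\{\alpha,\beta\}$ and $\min\{1-\alpha,1-\beta\}$ are $o(1)$. So $(\alpha,\beta)$ is within $o(1)$ of $(1,0)$ or of $(0,1)$. In the second case $i_p\ge n^2/5$, so some cluster has at least $2n/5$ vertices. By convexity, this cluster alone gives $\alpha\ge4/25-o(1)$, a contradiction. ∎

Taking $a=b$ determines the optimum of a graph without any structure. To first order, it does not depend on the density.

**Corollary 7.** *If $bn\to\infty$ and $b\le1-c$, the optimal surprise of the random graph $G(n,b)$ is $n^{-(1+o(1))n}$ whp.*

## 4 Resolution Limit

Theorem 6(iii) still allows planted clusters to be merged. For an unbounded ratio, merging changes the score only in lower order terms, so we need finer estimates.

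The *core* of $V_j$ is its largest part, with ties broken by a fixed rule. Let $T$ be the set of vertices outside the cores. The number $l$ of *merges* is $k$ minus the number of clusters that contain a core.

**Lemma 8.** *Every clustering has $|P\setminus Z|\ge(1-o(1))s|T|/2$. At most $\binom nt\binom kl n^{t+l}$ clusterings have $|T|=t$ and $l$ merges.*

*Proof.* Every vertex of $V_j$ is separated from at least $|V_j\cap T|$ vertices of $V_j$, which gives the first statement. For the second, choose a representative in each cluster, inside its first core if it has one. The clustering is determined by $T$, by the $l$ cores that are not first in their clusters, and by the representatives of these $t$ vertices and $l$ cores. ∎

**Lemma 9.** *Let $a/b\to\infty$, $\liminf\sigma>1$ and $as/\ln\ln n\to\infty$. Whp, every optimal clustering satisfies*

*(i) $i_p\le e^{o(\Lambda)}|P|$ and $m(Q\cap Z)=o(\min\{a|P|,b|Q|\})$,*

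*(ii) $\Lambda\cdot(i_e-m(P))\le(1+o(1))\,l\ln n+o(a|P|)$.*

*Proof.* Put $g=m(Q\cap Z)$. By Theorem 6(iii) and Lemma 2, $m(P\cap Z)\sim a|P|$ and $g=o(b|Q|)$. By (5), $K(\zeta)$ and $J(P\cap Z,Q\cap Z)$ are $o(a|P|\Lambda)$.

(i): From (2) and (6) we get
$$J(P\cap Z,Q\cap Z)\ge m(P\cap Z)\ln\frac{d(P\cap Z)}{e\,d(Z)},\qquad K(\zeta)\ge g\ln\frac{g}{e\,b\,i_p}.$$
The first inequality gives $d(Z)\ge ae^{-o(\Lambda)}$. If $g\ge m(P\cap Z)$, then $g/i_p\ge d(Z)/2$, and the second gives $K(\zeta)\ge(1-o(1))a|P|\Lambda$, which is false. Hence $i_e\le3a|P|$ and $i_p=i_e/d(Z)\le e^{o(\Lambda)}|P|$.

If $g\ge a|P|/\Lambda^2$, the logarithm in the second inequality is now at least $(1-o(1))\Lambda$. So in any case
$$\Lambda g\le(1+o(1))K(\zeta)+o(a|P|). \tag{11}$$
In particular, $g=o(a|P|)$.

(ii): Lemmas 3 and 8 give $K(\zeta)\le(|T|+l)\ln n+O(n)$, and $n=o(a|P|)$. Since $i_e-m(P)=g-m(P\setminus Z)$, the statement follows from (11) if $|T|\le n/\ln n$.

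Let $|T|>n/\ln n$. For a set $U$ of size $u$, we have $|P\cap\partial U|\le2su$. By the Chernoff bound,
$$m(P\cap\partial U)\ge a|P\cap\partial U|-u\sqrt{8as\ln(en/u)}$$
fails with probability at most $(en/u)^{-2u}$. So whp it holds for all nonempty $U$. The error term increases with $u$ and is $o(as|T|)$ at $u=|T|$. We average over cuts, taking for $U\subseteq T$ a random union of the parts other than the cores. With Lemma 8 and (5), this gives
$$\Lambda\,m(P\setminus Z)\ge(1-o(1))\,|T|\,as\Lambda/2\ge(1-o(1))\,\sigma|T|\ln n.$$
This outweighs the contribution $(1+o(1))|T|\ln n$ to (11). ∎

Each merge is thus worth at most about $\ln n$. To describe the cost of merging, define
$$\phi(r)=\int_1^r-\ln(1-a/z)\,dz,\qquad\vartheta(r)=\begin{cases}(r-1)/2&\text{if }r\le2,\\1-1/r&\text{if }r\ge2.\end{cases}$$
Note that $2|P|\phi(2)\sim\tau k\ln n\asymp a|P|$.

**Lemma 10.** *For $r\ge1$, we have $\phi(r)\ge2\vartheta(r)\phi(2)$.*

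*Proof.* For $r\le2$, this is the concavity of $\phi$. For $r\ge2$, it suffices to show $r^2\phi'(r)\ge2\phi(2)$. The left side is nondecreasing, as its derivative is at least $2a-a/(1-a/r)\ge0$. At $r=2$, the inequality $\ln x\le x-1$ gives
$$\phi(2)-2\phi'(2)=a\ln(2-a)+(1-a)\ln(1-a)\le0.\qquad∎$$

**Theorem 11.** *Let $\liminf\sigma>1$ and $as/\ln\ln n\to\infty$. Whp, every optimal clustering satisfies the following.*

*(i) If $\liminf\tau>1$, then $|Z\triangle P|=o(|P|)$.*

*(ii) If $\limsup\tau<1$ and $bn=n^{o(1)}$, then $|Z|\ge(2-o(1))|P|$.*

*Proof.* In (ii) we have $as^2=O(\ln n)$, so $1/a\le s\le\ln n$ and $\Lambda\sim\ln n$. A bounded ratio can therefore occur only in (i).

*Case 1: bounded ratio.* By (4) and (5), $\Sigma=O(|P|(a-b)^2/a)$. Suppose that $|Q\cap Z|\ge\eta|P|$ for a constant $\eta>0$. Since $K(\zeta)=o(\Sigma)$, (2) gives $d(Q\cap Z)=b+o(a-b)$ and $d(P\cap Z)=a+o(a-b)$. One of these densities differs from $d(Z)$ by at least $(a-b)/3$. By (2) again, $J(P\cap Z,Q\cap Z)=\Omega(\Sigma)$, contradicting Theorem 6(iii).

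*Case 2: unbounded ratio.* Suppose that $1-o(1)\le r\le e^{o(\Lambda)}$, that $|r-1||P|=o(|Q|)$, and that $0\le\Delta=o(\min\{a|P|,b|Q|\})$. Then
$$F(r|P|,\,m(P)+\Delta)-F(\zeta_0)=(1+o(1))\Lambda\Delta-(1+o(1))|P|\phi(r). \tag{12}$$
To see this, integrate (7), first in $N$ and then in $x$. Along this path, $a'\sim a|P|/N$ and $b'\sim b=o(a')$.

Let $\zeta$ be optimal, $r=i_p/|P|$ and $\Delta=\max\{0,i_e-m(P)\}$. By Theorem 6(iii) and Lemma 9(i), (12) applies. As $\zeta$ is assortative, (12) bounds $F(\zeta)-F(\zeta_0)$ from above.

By Lemma 8, $|T|=o(n)$, so there are $k_1=(1-o(1))k$ cores of size $(1-o(1))s$. Let $c_1,c_2,\dots\ge1$ be the numbers of these cores in the at most $k-l$ clusters that contain one. Using $c_i^2\ge3c_i-2$ and the Cauchy–Schwarz inequality,
$$(1+o(1))\,rk\ge\sum_ic_i^2\ge\max\Bigl\{3k_1-2(k-l),\ \frac{k_1^2}{k-l}\Bigr\}.$$
Hence $l\le(\vartheta(r)+o(1))k$. Lemmas 9(ii) and 10 now yield
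$$F(\zeta)-F(\zeta_0)\le\bigl(\vartheta(r)(1-\tau)+o(1+\tau)\bigr)\,k\ln n. \tag{13}$$
This includes $r<1$, where $\vartheta(r)=o(1)$ and $\phi(r)=o(a)$.

(i): By Lemma 1, the left side of (13) is at least $-O(\ln n)$, and $\ln n=o(\tau k\ln n)$. So $\vartheta(r)=o(1)$, that is, $i_p\sim|P|$. Together with $|P\setminus Z|=o(|P|)$, this is the statement.

(ii): Contract the planted clusters. The result contains a random graph on $k$ vertices with expected degree $\Omega(bns)\to\infty$. Such a graph whp has a path through all but $o(k)$ vertices [3], and hence a matching with $\Delta=(\frac12-o(1))k$ edges. Merging the matched clusters gives a clustering $\xi$ with $(2+o(1))|P|$ intracluster pairs and at least $m(P)+\Delta$ intracluster edges. By (12),
$$F(\xi)-F(\zeta_0)\ge\bigl(\tfrac12(1-\tau)-o(1)\bigr)k\ln n.$$
Since $F(\zeta)\ge F(\xi)-O(\ln n)$, (13) forces $\vartheta(r)\ge\frac12-o(1)$. ∎

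If $a\to0$, then $\tau\sim(as^2/2)/\log_4n$. The resolution limit is then $\log_4n$ edges per cluster, whereas that of modularity has order $\sqrt m$ [12].

## 5 Exact Recovery

We now ask when $\zeta_0$ itself is optimal. Give a set of pairs the *weight* $w(X)=\Lambda\,(m(X)-\gamma|X|)$. This is its log-likelihood ratio for edge probability $a$ against $b$. For $v\in V_i$, let $\pi_v$ be the weight of the pairs between $v$ and $V_i\setminus\{v\}$. For $j\ne i$, let $\pi_{v,j}$ be the weight of the pairs between $v$ and $V_j$.

A single vertex may change $F$ by only $O(\ln n)$, so Lemma 1 is too coarse. Call a clustering *close* if $i_p\sim|P|$, $d(Z)=a+o(a-b)$ and $d(\bar Z)=b+o(a-b)$.

**Lemma 12.** *Let the ratio be bounded and $\kappa\to\infty$. If $\zeta$ and $\xi$ are close, with intracluster pairs $Z$ and $Y$, then*
$$\ln S(\zeta)-\ln S(\xi)\ge(1+o(1))\bigl(w(Y)-w(Z)\bigr)-o(\kappa/s)\,|Y\triangle Z|-O(1).$$

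*Proof.* The integral representations give $\Lambda_\zeta\sim\Lambda$ and $\gamma_\zeta=\gamma+o(a-b)$. By (4) and (8), it remains to show that $F+\ln S$ varies by $O(1)$ over close clusterings.

Let $x,y$ be the numbers of edges and non-edges in $Z$, and $x',y'$ those in $\bar Z$. Closeness determines each of them up to a factor $1+o(1)$, and each is $\Omega(a|P|)$. By Stirling's formula, the first summand of $S$ is $e^{-F}$ times a factor whose order is the same for all close clusterings. The ratios of consecutive summands are
$$\frac{(y-j)(x'-j)}{(x+j+1)(y'+j+1)}\le e^{-\Lambda_\zeta},\qquad j=0,1,\dots$$
Since $\Lambda^2a|P|\asymp n\kappa\to\infty$, these ratios are at least $e^{-2\Lambda}$ for $j\le1/\Lambda$. So $S$ is $\Theta(1/\Lambda)$ times its first summand. ∎

The main step is to show that $\zeta_0$ maximizes the weight with a margin, however many vertices are rearranged at once. The proof is in App. B.

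**Lemma 13.** *Let the ratio be bounded and $\liminf\min\{\sigma,\chi,\mu\}>1$. Whp, every clustering satisfies $w(P)-w(Z)\ge\Omega(\kappa/s)\,|Z\triangle P|$.*

For an unbounded ratio, cruder bounds suffice. For $0<\eta<1/2$,
$$D(0\|a)-D(\eta a\|a)=\int_0^{\eta a}\Lambda(a,z)\,dz=O(\eta\ln(1/\eta))\cdot D(0\|a). \tag{14}$$
Since $D(\gamma\|a)\le D(0\|a)\asymp a$, the condition $\chi\ge1$ always implies $as=\Omega(\ln n)$.

**Lemma 14.** *Let the ratio be unbounded and $\liminf\chi>1$. Whp, every clustering satisfies*
$$m(P\setminus Z)\ge\Omega(a)|P\setminus Z|\qquad\text{and}\qquad\Lambda\,m(Q\cap Z)\le O(a)|P\setminus Z|+o(a)|Q\cap Z|.$$

*Proof.* Let $\chi\ge1+\varepsilon$ with $\varepsilon\le1$. By (14), $sD(\eta a\|a)\ge(1+\varepsilon/2)\ln n$ for a constant $\eta>0$. Let $U\subseteq V_j$ have size $1\le u\le|V_j|/2$. The pairs between $U$ and $V_j\setminus U$ have density below $\eta a$ with probability at most $\exp(-u(|V_j|-u)D(\eta a\|a))$. For $u\le\varepsilon s/8$, this is at most $n^{-(1+\varepsilon/4)u}$, and there are at most $n^u$ sets of size $u$. For larger $u$, it is $e^{-\Omega(s\ln n)}$, and there are at most $n4^s$ sets. A union bound and averaging over cuts give the first statement.

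Next, $\mathbb E\exp(\frac\Lambda2m(Q\cap Z))\le\exp(be^{\Lambda/2}|Q\cap Z|)$, and $be^{\Lambda/2}=O(\sqrt{ab})=o(a)$. By Markov's inequality and the count in Lemma 8, whp all clusterings satisfy
$$\tfrac\Lambda2\,m(Q\cap Z)\le o(a)|Q\cap Z|+3(|T|+l)\ln n.$$
At most $|T|$ cores are proper subsets of their planted clusters. A cluster that contains $f$ whole planted clusters contains $\Omega(\binom f2s^2)$ pairs of $Q$. Hence $l\le|T|+O(|Q\cap Z|/s^2)$. The second statement follows from $|T|=O(|P\setminus Z|/s)$ and $\ln n=O(as)$. ∎

Below the thresholds, a single vertex is an obstruction. The proof is in App. C.

**Lemma 15.** *Let $\kappa\to\infty$. The following statements hold whp.*

*(i) If the ratio is bounded and $\limsup\chi<1$, some vertex has $\pi_v\le-\Omega(\kappa)$.*

*(ii) If the ratio is bounded and $\limsup\mu<1$, then $\pi_{v,j}-\pi_v\ge\Omega(\kappa)$ for some $v$ and $j$.*

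*(iii) If the ratio is unbounded and $\limsup\min\{\chi,\mu\}<1$, some vertex has no neighbor in its planted cluster $V_i$, but has one in a planted cluster $V_j$ with $|V_j|\le|V_i|$.*

**Theorem 16.** *If $\liminf\min\{\sigma,\chi,\mu\}>1$, then whp $\zeta_0$ is the unique optimal clustering. If $\limsup\min\{\sigma,\chi,\mu\}<1$, then whp $\zeta_0$ is not optimal.*

*Proof.* Under the first hypothesis, $as=\Omega(\ln n)$ and $\tau\to\infty$. By Theorem 11, an optimal $\zeta$ has $|Z\triangle P|=o(|P|)$. Suppose that $\zeta\ne\zeta_0$. Then either a planted cluster is split and $|P\setminus Z|\ge s/2$, or two are merged and $|Q\cap Z|\ge s^2/2$.

*Case 1: bounded ratio.* Let $g=\bigl|m(Q\cap Z)-b|Q\cap Z|\bigr|$. By (2), $g^2\le2K(\zeta)(a|P|+g)$. As $K(\zeta)=o(|P|(a-b)^2/a)$, we get $g=o((a-b)|P|)$. Together with Lemma 2 for the other cells, this shows that $\zeta$ is close, and so is $\zeta_0$. Lemmas 12 and 13 give $\ln S(\zeta)-\ln S(\zeta_0)\ge\Omega(\kappa)-O(1)>0$, a contradiction.

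*Case 2: unbounded ratio.* By Lemmas 2 and 9(i), $d(Z)\sim a$ and $(1-o(1))b\le d(\bar Z)=o(a)$. Thus $\Lambda_\zeta\to\infty$, $\Lambda_\zeta\le2\Lambda$ and $\Lambda_\zeta\gamma_\zeta\asymp a$. By (8) and Lemma 14,
$$F(\zeta_0)-F(\zeta)\ge\omega(a)|P\setminus Z|+\Omega(a)|Q\cap Z|=\omega(as)=\omega(\ln n).$$
By Lemma 1, this contradicts the optimality of $\zeta$.

For the second statement, Theorem 6(ii) covers $\limsup\sigma<1$. So we may assume that $\sigma\ge1/2$, which gives $\kappa\to\infty$, and that one case of Lemma 15 applies. In case (iii), a planted cluster is disconnected. But optimal clusters are connected in every graph that is neither edgeless nor complete [11].

In cases (i) and (ii), obtain $\xi$ from $\zeta_0$ by making $v$ a singleton or by moving it to $V_j$. This changes $O(s)$ pairs and raises the weight by $\Omega(\kappa)$. The densities change by $O(1/n)=o(a-b)$, so $\xi$ is close. Lemma 12 gives $S(\xi)<S(\zeta_0)$. ∎

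Of the three conditions, only the one on $\mu$ matters for small clusters, and no method can avoid it.

**Corollary 17.** *Let each vertex choose one of the $k$ planted clusters uniformly and independently. Let $a,b$ satisfy (1), and let $s/\ln n\to\infty$ and $s=n^{o(1)}$. If $\liminf\mu>1$, then whp $\zeta_0$ is the unique optimal clustering. If $\limsup\mu<1$, then every estimator returns $\zeta_0$ with probability $o(1)$, even if it knows $a$, $b$ and $k$.*

*Proof.* The cluster sizes satisfy (1) whp, and $\ln k\sim\ln n$. Let $\liminf\mu>1$. Taking $x=\gamma$ in the definition of $\mu$ gives $\mu\le\chi+\max\{0,\chi-1+o(1)\}$, so $\liminf\chi>1$. Taking $x=a$ gives $sD(a\|b)\ge(\mu+1-o(1))\ln n$. Moreover, $\rho-b=o(a-b)$. For a bounded ratio, $D(a\|\rho)\sim D(a\|b)$, so $\sigma\ge(1-o(1))(\mu+1)/2$. For an unbounded ratio, $D(a\|\rho)=\omega(a)$ and $as=\Omega(\ln n)$, so $\sigma\to\infty$. In both cases Theorem 16 applies.

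Let $\limsup\mu<1$, and first assume $\kappa\to\infty$. Among clusterings with $k$ clusters, the posterior probability is proportional to $e^{w(Z)}$. Moving the vertex from Lemma 15(ii) or (iii) to $V_j$ strictly raises the weight, in case (iii) by at least $\Lambda(1-\gamma)$. So whp $\zeta_0$ does not maximize the posterior. The maximum a posteriori estimator therefore fails whp, and no estimator does better.

If $\kappa$ is bounded, decrease $b$ to a value $b^-$ for which $\kappa\to\infty$ and $\kappa=o(\min\{as,\ln n\})$. Then $\mu\to0$, so recovery is impossible in the new model. Resampling each pair with probability $(b-b^-)/(a-b^-)$, as an edge with probability $a$, turns the new model into the old one. Hence recovery is impossible there as well. ∎

**Case Study.** Large clusters behave differently. Fix $k$ and $A>B>0$, and let $a=A\ln n/s$ and $b=B\ln n/s$. With $R=(A+(k-1)B)/k$ and $\Gamma=(A-B)/\ln(A/B)$,
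$$\sigma\to\frac12\Bigl(A\ln\frac AR+(k-1)B\ln\frac BR\Bigr),\qquad\chi\to A-\Gamma\ln\frac{eA}\Gamma,\qquad\mu\to\bigl(\sqrt A-\sqrt B\bigr)^2.$$
For $A=5$ and $B=1$, we get $\mu\approx1.53$, so exact recovery is possible in polynomial time [2]. Yet for $k=2$ we have $\sigma\approx0.73$, and every optimal clustering shatters both clusters. For $k=4$ we have $\sigma\approx1.25$ and $\chi\approx0.78$. The optimum is then almost correct, but $\zeta_0$ can be improved by splitting off a vertex of low internal degree. This agrees with the singletons observed in [11].

## 6 Conclusion

Optimal clusterings with respect to surprise pass abruptly from shattering the planted clusters to preserving them, at the point where their score reaches $n\ln n$. Above this point, we obtained sharp conditions for merging and for exact recovery. For many small clusters, the good reputation of surprise is justified, as it attains the information-theoretic threshold. For few large clusters, exact optimization can lose structure that efficient algorithms find. Bounded degrees, widely varying cluster sizes, the critical windows, and the merging threshold when $bn$ grows polynomially remain open.

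## A Proof of Lemma 5

We pack vertex-disjoint copies of a small graph $H$ into $G$, make each copy a cluster, and leave the other vertices as singletons. Let the copies have $x$ edges in total. A union bound in the definition of surprise gives $S\le\binom{i_p}x(m/p)^x$. The graph $H$ will be complete or of bounded size, so the binomial coefficient is $e^{O(n)}$. Whp $m/p\sim\rho$, and hence
$$-\ln S\ge(1-o(1))\,x\ln(1/\rho)-O(n).$$
Put $\nu=\ln n/\ln(1/\rho)$. It suffices to achieve $x\ge(1-4\eta)\nu n$ for each small fixed $\eta>0$. We may assume that $\nu\to\nu_\infty\in[1,\infty]$.

*Case 1: $\nu_\infty=1$.* As $as\to\infty$, each planted cluster contains a path through all but $o(s)$ of its vertices with probability $1-o(1)$ [3]. By Markov's inequality, whp such paths cover all but $o(n)$ vertices. Cut them into paths with $\lceil1/\eta\rceil$ vertices.

*Case 2: $\nu_\infty>1$.* Now $n\rho\ge n^{\Omega(1)}$. By (2), $n\ln n\ge\Sigma=\Omega(n^2(\rho-b)^2/\rho)$, so $b\sim\rho$. Since $a\ge b$, it suffices to pack $H$ into $G(n,b)$. We follow the greedy argument of Bollobás [8].

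We need a graph $H$ with $t=O(\ln n)$ vertices and at least $(1-3\eta)\nu t$ edges, in which any $j\ge2$ vertices span at most $(1-\eta)\nu(j-1)$ edges. If $\nu_\infty=\infty$, take the complete graph with $t=\lfloor2(1-\eta)\nu\rfloor$. Otherwise we use a theorem of Ruciński and Vince [18]: whenever $1\le t-1\le f\le\binom t2$, there is a graph with $t$ vertices and $f$ edges in which any $j\ge2$ vertices span at most $f(j-1)/(t-1)$ edges. Choose constants $t\ge1/\eta$ and $f$ in this range with $(1-2\eta)\nu_\infty<f/(t-1)<(1-\eta)\nu_\infty$.

In a given set of at least $\eta n$ vertices, fix $t$ disjoint classes of size $z=\lfloor\eta n/t\rfloor$. Let $X$ count the copies of $H$ whose $i$-th vertex lies in class $i$. Let $\bar\Delta$ be the expected number of ordered pairs of such copies, equal or not, that share an edge. Janson's inequality [16] states that $\Pr(X=0)\le\exp(-(\mathbb EX)^2/(2\bar\Delta))$. Since $b^{-(1-\eta)\nu}\le n^{1-\eta/2}$ for large $n$, grouping the pairs by their common vertices gives
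$$\frac{\bar\Delta}{(\mathbb EX)^2}\le\sum_{j\ge2}(t/z)^j\,n^{(1-\eta/2)(j-1)}=n^{-1-\eta/2+o(1)}.$$
The failure probability is thus $o(2^{-n})$, and whp every such set contains a copy of $H$. A maximal packing covers at least $(1-\eta)n$ vertices, so $x\ge(1-4\eta)\nu n$. ∎

## B Proof of Lemma 13

We assign a price to each vertex. Removing vertices from their planted clusters will lose about their total price or more, and placing them elsewhere will gain noticeably less.

Let $q=sD(a\|b)/2$. By (4) and (5), $q\ge(1-o(1))\sigma\ln n$ and $q\asymp\chi\ln n\asymp\kappa$. In particular, $s\ge\kappa=\Omega(\ln n)$. By (2), $(\mu+1)\ln n=\Omega(\kappa)$. Consequently, each of $q$, $\chi\ln n$ and $\mu\ln n$ exceeds $\ln n$ by $\Omega(\kappa)$.

The weight of a single pair is bounded, and its mean and second moment are $O(\kappa/s)$. So for each fixed real $\lambda$, there is a constant $C_\lambda$ with
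$$\mathbb E\,e^{\lambda w(X)}\le\exp(C_\lambda\kappa|X|/s). \tag{15}$$
With $\lambda=\pm1$, this shows that whp all $|\pi_v|$ and $|\pi_{v,j}|$ are $O(\kappa)$. Write $P[U]$ and $Q[U]$ for the pairs of $P$ and $Q$ inside a vertex set $U$. Claims 1 to 3 hold whp for every sufficiently small constant $\eta>0$.

*Claim 1: $\pi_{v,j}\le\pi_v-\eta\kappa$ for all $v$ and $j$.*

*Proof of Claim 1:* Let $x$ be the density between $v$ and its planted cluster, and $y$ the largest density between $v$ and another planted cluster. Then $\pi_v-\max_j\pi_{v,j}=s\Lambda(x-y)+o(\kappa)$. So it suffices to show that $\Pr(x\le y+\theta(a-b))=o(1/n)$ for a small constant $\theta>0$.

Project $x$ and $y$ onto $[b,a]$; the event still holds for the projections. For $z,z'\in[b,a]$, the Chernoff bound gives
$$\Pr(x\le z')\le e^{-sD(z'\|a)+o(\kappa)},\qquad\Pr(y\ge z)\le\min\{1,\,ke^{-sD(z\|b)+o(\kappa)}\}.$$
The event implies $y\ge z$ and $x\le z'=\min\{a,z+2\theta(a-b)\}$ for one of $O(1/\theta)$ grid points $z$. On $[b,a]$, the slope of $sD(\cdot\|a)$ is at most $s\Lambda$ in absolute value. Since $x$ and $y$ are independent, the probability is at most $O(1/\theta)\exp(-\mu\ln n+O(\theta\kappa))$. This is $o(1/n)$ for small $\theta$.

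Call $v$ *exceptional* if $\pi_{v,j}>q-\eta\kappa$ for some $j$.

*Claim 2: Every planted cluster has $o(s)$ exceptional vertices.*

*Proof of Claim 2:* Since $\mathbb E\,e^{\pi_{v,j}}=1$, a vertex is exceptional with probability at most $ke^{-q+\eta\kappa}\le n^{-\Omega(1)}$. These events are independent within a planted cluster. For fixed $\theta>0$, the probability that some planted cluster has $\theta s$ exceptional vertices is at most $k4^sn^{-\Omega(\theta s)}=o(1)$.

*Claim 3: There is a constant $A$ such that, whenever $C$ is the disjoint union of a set $U$ and of $f\ge0$ nonempty subsets of distinct planted clusters,*
$$w(Q[C])\le\sum_{v\in U}\bigl(\min\{\pi_v,q\}-\eta\kappa\bigr)-\frac{\eta\kappa}s|Q[C]|+Afs.$$

*Proof of Claim 3:* Let $\lambda^*=\Lambda(a,\gamma)/\Lambda$, which is bounded away from $1$ by (4). For a single pair in $P$, we have $\mathbb E\,e^{-\lambda^*w}=e^{-D(\gamma\|a)}$. So $\sum_ve^{-\lambda^*\pi_v}\le e^{-\Omega(\kappa)}$ in expectation and, by Markov's inequality, whp. In particular, all $\pi_v$ are then positive.

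Choose a constant $\lambda<1$ with $\lambda\ge\max\{\lambda^*,\frac12\}$ and $\lambda q\ge\ln n+\Omega(\kappa)$. For small $\eta$, the numbers $z_v=\exp(-\lambda(\min\{\pi_v,q\}-\eta\kappa))$ then satisfy $\sum_vz_v=o(1)$ whp. They depend only on the edges in $P$, on which we now condition.

For a single pair in $Q$, the quantity $\mathbb E\,e^{\lambda w}$ is convex in $\lambda$. It equals $1$ at $\lambda=1$ and is at most $1-\frac12(\sqrt a-\sqrt b)^2$ at $\lambda=\frac12$. For our $\lambda$ it is therefore at most $1-(1-\lambda)\kappa/(4s)\le e^{-\eta\kappa/s}$. By Markov's inequality, a given decomposition violates the claim with probability at most $e^{-\lambda Afs}\prod_{v\in U}z_v$. The sum over all decompositions of nonempty sets is at most
$$\prod_v(1+z_v)\cdot\bigl(1+4^se^{-\lambda As}\bigr)^k-1.$$
This is $o(1)$ for large $A$, because $\ln k=O(s)$.

We now fix $\eta$, and let $\theta>0$ be a constant that is small compared with $\eta$.

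*Claim 4: There is a constant $0<\delta\le\theta$ such that whp $|w(P[U])|$ and $|w(Q[U])|$ are at most $\theta\kappa|U|$ whenever $|U|\le\delta s$.*

*Proof of Claim 4:* Choose a constant $\lambda$ with $\lambda\theta\kappa\ge4\ln n$, and then $\delta$ with $\delta C_{\pm\lambda}\le\lambda\theta/2$. By (15), a set of size $u$ violates the claim with probability at most $4e^{-\lambda\theta\kappa u/2}\le4n^{-2u}$. There are at most $n^u$ such sets.

*Claim 5: Whp, for all $j$ and all partitions of $V_j$, the set $X$ of separated pairs has $w(X)\ge D(a\|b)|X|-O(s\sqrt\kappa)$.*

*Proof of Claim 5:* The planted clusters have $e^{O(s)}$ cuts in total. Bernstein's inequality and averaging over cuts give $m(X)\ge a|X|-O(s\sqrt{as})$. Now use $\Lambda(a-\gamma)=D(a\|b)$ and $as\Lambda^2\asymp\kappa$.

The rest of the argument is deterministic. The *price* of $v$ is $q_v=\pi_v$ if $v$ is exceptional, and $q_v=\min\{\pi_v,q\}$ otherwise. By Claim 1,
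$$\min\{\pi_v,q\}\le q_v\le\pi_v\qquad\text{and}\qquad\pi_{v,j}\le q_v-\eta\kappa\ \text{ for all }j.$$
Fix a clustering $\zeta$. In this proof only, a largest part counts as a core only if it has more than $\delta s$ vertices. As before, $T$ is the set of vertices outside the cores. Let $T_j=T\cap V_j$ and $X_j=P[V_j]\setminus Z$.

**Lost pairs.** If $|T_j|\le\delta s$, then by Claim 4,
$$w(X_j)=\sum_{v\in T_j}\pi_v-w(P[T_j])-\sum_{\text{parts }R\subseteq T_j}w(P[R])\ \ge\ \sum_{v\in T_j}q_v-2\theta\kappa|T_j|.$$
If $|T_j|>\delta s$, we use $|X_j|\ge(1-2\delta)s|T_j|/2$, which holds whether or not $V_j$ has a core. Claim 5 gives $w(X_j)\ge(1-3\delta)q|T_j|$. Claim 2 gives $\sum_{v\in T_j}q_v\le q|T_j|+o(s\kappa)$. Summing over $j$,
$$w(P\setminus Z)\ge\sum_{v\in T}q_v-O(\theta)\kappa|T|, \tag{16}$$
where the implied constant does not depend on $\theta$ or $\delta$.

**Gained pairs.** Call $C\in\zeta$ *intact* if $|C\triangle V_j|\le\delta s$ for some $j$. Then $C\cap V_j$ is the core of $V_j$, and $U=C\setminus V_j$ equals $C\cap T$. Moreover, $|Q[C]|\le2s|U|$. By Claim 4,
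$$w(Q[C])=\sum_{v\in U}\pi_{v,j}+2w(Q[U])-w(Q[U\cup T_j])\le\sum_{v\in U}(q_v-\eta\kappa)+3\theta\kappa(|U|+|T_j|).$$
To every other cluster we apply Claim 3, with $U=C\cap T$ and the cores in $C$. Let these other clusters contain $f$ cores and $B$ pairs of $Q$ in total. Subtracting the sum of all these bounds from (16) gives
$$w(P)-w(Z)\ge(\eta-O(\theta))\kappa|T|+\frac{\eta\kappa}sB-Afs.$$

Suppose that the core of $V_j$ lies in a cluster $C$ that is not intact. There are more than $\delta^2s^2$ pairs between this core and $C\triangle V_j$, and all of them belong to $Z\triangle P$. Each pair is counted at most twice, so $f\le2|Z\triangle P|/(\delta s)^2$. Finally, $|P\setminus Z|\le2s|T|$ and $|Q\cap Z|\le2s|T|+B$. For small $\theta$, we conclude that
$$w(P)-w(Z)\ge\Bigl(\frac{\eta\kappa}{8s}-\frac{2A}{\delta^2s}\Bigr)|Z\triangle P|.$$
The lemma follows because $\kappa\to\infty$. ∎

## C Proof of Lemma 15

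Let the relevant one of $\chi$ and $\mu$ be at most $1-\varepsilon$.

(i), (ii): We have $\chi\ln n\asymp\kappa$ and $(\mu+1)\ln n=\Omega(\kappa)$, so $\kappa=O(\ln n)$. Consider $N\sim s$ pairs with edge probability $y\in\{a,b\}$, and let $z\in[b,a]$. Say that they *realize* $z$ if their density is within $\kappa^{-1/4}(a-b)$ of $z$. Under edge probability $z$, this has probability $1-o(1)$ by Chebyshev's inequality. On this event, the log-likelihood ratio of $z$ against $y$ is $sD(z\|y)+o(\kappa)$. So the pairs realize $z$ with probability at least $e^{-sD(z\|y)-o(\kappa)}$. Their weight is then $s\Lambda(z-\gamma)+o(\kappa)$.

As in [1,15], we obtain independence by restricting to a small set. Let $R$ contain $\lceil s/\ln n\rceil$ vertices of each planted cluster, and expose only the pairs between $R$ and $V\setminus R$. Let $\eta>0$ be a small constant.

For (i), call $v\in R\cap V_i$ *bad* if its pairs with $V_i\setminus R$ realize $\gamma-\eta(a-b)$. This has probability at least $\exp(-\chi\ln n-O(\eta\kappa))$.

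For (ii), choose an interval $[z_1,z_2]\subseteq[b,a]$ of length $\eta(a-b)$ that contains a minimizer in the definition of $\mu$. Call $v$ *bad* if its pairs with $V_i\setminus R$ realize $z_1$ and, for some $j\ne i$, its pairs with $V_j\setminus R$ realize $z_2$. Since $1-(1-x)^{k-1}\ge\frac14\min\{1,kx\}$, this has probability at least $\exp(-\mu\ln n-O(\eta\kappa))$.

In both cases, the probability is at least $n^{-1+\varepsilon/2}$ for small $\eta$. The events are independent and $|R|\ge n/\ln n$, so whp there is a bad vertex $v$. Fix one, together with $j$ in case (ii). Its $o(s)$ unexposed pairs with $V_i$ and with $V_j$ have weight $o(\kappa)$ whp, by Chebyshev's inequality. Statements (i) and (ii) now follow from (4).

(iii): We first show that $sD(0\|a)\le(1-\varepsilon/2)\ln n$. By (14), there is a constant $\eta>0$ with $D(\eta a\|a)\ge(1-\varepsilon/2)D(0\|a)$. If $\chi\le1-\varepsilon$, the bound follows from $\gamma\le\eta a$. It follows in the same way if $\mu\le1-\varepsilon$ and the minimizer is at most $\eta a$. In the remaining case, $sD(\eta a\|b)\le2\ln n$. By (2), this gives $as=o(\ln n)$, and the bound holds again.

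Let $X$ count the vertices in the $\lceil k/2\rceil$ largest planted clusters that have no neighbor in their own planted cluster. Then $\mathbb EX\ge n^{\varepsilon/3}$. For two vertices of the same planted cluster, the joint probability is $1/(1-a)$ times the product of the individual ones. For all other pairs of vertices, the events are independent. Hence $\operatorname{Var}X=O(as)\,\mathbb EX=O(\ln n)\,\mathbb EX$, and $X>0$ whp.

Fix such a vertex and expose the pairs in $Q$. The remaining planted clusters contain $\Omega(n)$ vertices and $bn\to\infty$, so whp it has a neighbor among them. ∎
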